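\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Optimal Learning Rates for Kernel Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Bayes' rule estimates posterior expectations from a sample of the joint model and a sample of the prior. It computes signed importance weights and then inverts an indefinite covariance operator by squared regularization. The known rates for this method are at best $n^{-4/27}$ pointwise and $n^{-1/6}$ in $L^2$, and its true rate has remained open. We prove that, under the same regularity conditions, it converges at rate $n^{-1/3}$ in the RKHS norm, hence uniformly, and at rate $n^{-2/5}$ in $L^2$. Both rates are minimax optimal for these norms. For less regular density ratios in the RKHS we find the exact worst-case rate of the rule, which can be polynomially suboptimal. The loss disappears when the linear system for the weights is replaced by a triangular one. The modified rule attains the rate of ordinary kernel regression down to a sharp regularity threshold, and it is optimal up to a logarithmic factor below that threshold. The regularity conditions concern only the density ratio and the target, and no smoothness of the likelihood is assumed.
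\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of Bayesian inference the likelihood is known only through examples. A simulator produces pairs of parameters and synthetic data, or a robot records its position together with its sensor readings. The prior under which inference is required usually differs from the distribution that generated the examples. Kernel Bayes' rule (KBR), due to Fukumizu, Song and Gretton \cite{FSG}, is a nonparametric method for this task. It underlies kernel methods for filtering and likelihood-free inference; see the review \cite{MFSS}.

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, whose conditional law of $Y$ given $X$ is the likelihood. Let the prior $\Pi$ have density $w$ with respect to the marginal $P_X$. The joint law under this prior is $Q(dx,dy)=w(x)P(dx,dy)$. Given a function $F$ from $\mathcal X$ to a Hilbert space $\mathcal G$, the target is the posterior expectation
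\[
g(y)=\E_Q[F(X)\mid Y=y].
\]
We observe two independent i.i.d.\ samples, $\{(X_i,Y_i)\}_{i=1}^n$ from $P$ and $\{U_i\}_{i=1}^n$ from $\Pi$. Let $k$ and $l$ be positive semi-definite kernels on $\mathcal X$ and $\mathcal Y$. Denote their reproducing kernel Hilbert spaces (RKHSs) by $\mathcal H_k,\mathcal H_l$ and their feature maps by $\varphi,\psi$. The choice $F=\varphi$ makes $g(y)$ the kernel mean embedding of the posterior.

KBR has two stages. The first computes the \emph{ridge weights} $\hat w_1,\dots,\hat w_n$, which solve
\begin{equation}\label{eq:ridge}
n\eps\,\hat w_i=\sum_{j=1}^n\big[k(U_j,X_i)-\hat w_j\,k(X_j,X_i)\big],\qquad 1\le i\le n,
\end{equation}
for a parameter $\eps>0$. An integral $Qh=\int h\,dQ$ is then estimated by
\[
\hat Qh=\frac1n\sum_{i=1}^n\hat w_i\,h(X_i,Y_i).
\]
Write $(u\otimes v)e=\langle v,e\rangle u$, and put
\[
C=Q\big(\psi(Y)\otimes\psi(Y)\big),\qquad D=Q\big(\psi(Y)\otimes F(X)\big).
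\]
Define $\hat C$ and $\hat D$ in the same way with $\hat Q$ in place of $Q$. The weights can be negative, so $\hat C$ is in general indefinite and $\hat C+\lambda I$ may be singular. The second stage therefore uses
\begin{equation}\label{eq:est}
\hat G=(\hat C^{2m}+\lambda^{2m}I)^{-1}\hat C^{2m-1}\hat D,\qquad \hat g(y)=\hat G^*\psi(y),
\end{equation}
with $\lambda>0$. KBR is the case $m=1$. We allow any integer $m\ge1$ in order to cover targets of arbitrary regularity.

The rates proved in \cite{FSG} are at best $n^{-4/27}$ at a fixed observation $y$ and $n^{-1/6}$ in $L^2$, however regular the problem is. The authors noted that these rates are slow and that convergence can be much faster in practice; see also \cite[Section 4.3.3]{MFSS}. Optimal rates have since been found for conditional mean embeddings \cite{LMMG}, where the prior does not change. As far as we know, neither the rate of KBR nor the minimax rate of its estimation problem has been determined.

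In this paper we determine both. The minimax rate is attained by a small modification of KBR, in which \eqref{eq:ridge} is replaced by the \emph{sequential weights}
\begin{equation}\label{eq:seq}
2\,\hat w_i=\sum_{j<i}\big[k(U_j,X_i)-\hat w_j\,k(X_j,X_i)\big],\qquad 1\le i\le n.
\end{equation}
These weights have no tuning parameter and cost $O(n^2)$ operations. Whenever $w\in\mathcal H_k$, they give the same rate as regression on a sample drawn directly from $Q$. The ridge weights give this rate under the stronger condition on $w$ that \cite{FSG} uses for its best bounds, but they can fail to give it for $w\in\mathcal H_k$.

Three facts explain these results. First, the second stage depends on the weights only through averages, so the weights need not converge to $w$. Their noise costs no more than ordinary sampling noise, and their bias is not multiplied by the effective dimension. Second, the filter in \eqref{eq:est} is an average of resolvents at non-real points, which are stable without any positivity of $\hat C$. Third, the ridge weights have a bias of order $1/(n\eps)$ from inverting an empirical operator, and the sequential weights have no such bias.

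Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:prelim} gives the error decomposition and the key estimates for the weights. The theorems are proved in Section~\ref{sec:proofs}, and the supporting estimates in the Appendix.

\section{Main Results}\label{sec:main}

All maps are measurable and all Hilbert spaces are separable. We normalize so that $k(x,x)\le1$, $l(y,y)\le1$ and $\|F(x)\|\le1$. Let $S:\mathcal H_k\to L^2(P_X)$ be the inclusion, $T=S^*S$ the covariance operator and $L=SS^*$ the integral operator. We write $C_\lambda=C+\lambda I$ and $T_\eps=T+\eps I$. One constant $B\ge1$ serves in all three assumptions.

\begin{assumption}[regularity of the density ratio]\label{as:w}
We have $w\le B$ and $w=L^av$ for some $0<a\le1$ and $\|v\|_{L^2(P_X)}\le B$.
\end{assumption}

Since $\|L\|\le1$, the condition becomes stronger as $a$ grows. The case $a=1/2$ says that $w\in\mathcal H_k$. The conditions of \cite{FSG} correspond to $a\ge1/2$, and the best rates there use $a=1$.

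\begin{assumption}[regularity of the target]\label{as:g}
We have $g(y)=G^*\psi(y)$ for $Q$-almost every $y$, where $G=C^\nu H$, $\nu\ge0$, and $H:\mathcal G\to\mathcal H_l$ satisfies $\|H\|_{\HS}\le B$.
\end{assumption}

This is the usual source condition, with the convention $C^0=I$. For scalar $F$ it says that $g$ lies in the range of $C^\nu$. We always use the version $g=G^*\psi$.

\begin{assumption}[capacity and overlap]\label{as:cap}
Let $C_P=P(\psi(Y)\otimes\psi(Y))$. For some $0\le q\le p\le1$ and all $0<\lambda\le1$,
\[
\Tr\big(C_\lambda^{-1}C_P\big)\le B\lambda^{-p},\qquad \big\|C_\lambda^{-1/2}C_PC_\lambda^{-1/2}\big\|\le B\lambda^{-q}.
\]
\end{assumption}

Assumption~\ref{as:cap} always holds with $p=q=1$, which is the setting of \cite{FSG}. If the marginal $P_Y$ is at most a constant times $Q_Y$, one can take $q=0$, and the first inequality follows from the usual bound on the effective dimension of $C$.

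We measure the error by
\[
\mathcal E_s=\|C^s(\hat G-G)\|_{\HS},\qquad 0\le s\le\tfrac12,\quad \nu+s>0.
\]
Thus $\mathcal E_{1/2}$ is the $L^2(Q_Y)$ distance between $\hat g$ and $g$. The quantity $\mathcal E_0$ is their RKHS distance, and it dominates $\sup_y\|\hat g(y)-g(y)\|$. All rates are expressed through
\begin{equation}\label{eq:beta}
\beta(r)=\min\Big\{\frac1{2\nu+1+p},\ \frac{2r}{2\nu+1+q}\Big\},\qquad a_*=\frac{2\nu+1+q}{2(2\nu+1+p)}\le\frac12 .
\end{equation}
The minimum equals its first entry exactly when $r\ge a_*$. We begin with the original weights.

\begin{theorem}\label{thm:ridge}
Let Assumptions \ref{as:w}--\ref{as:cap} hold with $1/2\le a\le1$, and let $\nu+s\le2m$. Use the ridge weights with $\eps=n^{-1/(1+a)}$, and take $\lambda=n^{-\beta(a/(1+a))}$. For $0<\delta<1$ and $n\ge n_0(\delta)$, with probability at least $1-\delta$,
\[
\mathcal E_s\le c\,\delta^{-3}\,n^{-(\nu+s)\beta(a/(1+a))},
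\]
where $c$ depends only on $B$ and $m$.
\end{theorem}

The sequential weights replace $a/(1+a)$ by $a$. They also cover ratios outside $\mathcal H_k$.

\begin{theorem}\label{thm:seq}
Let Assumptions \ref{as:w}--\ref{as:cap} hold, and let $\nu+s\le2m$. Use the sequential weights, and take $\lambda=n^{-\beta(a)}$. For $0<\delta<1$ and $n\ge1$, with probability at least $1-\delta$,
\[
\mathcal E_s\le c\,\delta^{-3/2}\,n^{-(\nu+s)\beta(a)},
\]
where $c$ depends only on $B$ and $m$.
\end{theorem}

For the lower bounds, fix $B\ge\max\{70,2\cdot3^\nu\}$. Let $\mathcal P$ be the class of all problems $(k,l,F,P,\Pi)$ that satisfy Assumptions \ref{as:w}--\ref{as:cap} with given $a,\nu,p,q$. An estimator may depend on the two samples, on $(k,l,F)$ and on all these parameters. In the next two theorems, $c>0$ and $n_0$ depend only on $a,\nu,p,q,s$. The hard problems have a scalar function $F\in\mathcal H_k$.

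\begin{theorem}\label{thm:lower}
For every $n\ge n_0$ and every estimator, there is a problem in $\mathcal P$ on which, with probability at least $1/7$,
\[
\mathcal E_s\ge c\,\max\Big\{n^{-\frac{\nu+s}{2\nu+1+p}},\ (n\log n)^{-\frac{2a(\nu+s)}{2\nu+1+q}}\Big\}.
\]
\end{theorem}

The exponent of Theorem~\ref{thm:ridge} cannot be improved by another choice of parameters.

\begin{theorem}\label{thm:ridgelower}
Let $1/2\le a\le1$ and $n\ge n_0$. For every deterministic choice of $\eps,\lambda>0$ and $m\ge1$, there is a problem in $\mathcal P$ on which \eqref{eq:est} with the ridge weights satisfies, with probability at least $1/7$,
\[
\mathcal E_s\ge c\,n^{-(\nu+s)\beta(a/(1+a))}.
\]
\end{theorem}

Comparing the exponents gives the following statement. Rates are understood in probability, uniformly over $\mathcal P$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item If $a\ge a_*$, and in particular if $a\ge1/2$, the minimax rate for $\mathcal E_s$ is $n^{-(\nu+s)/(2\nu+1+p)}$. The sequential weights attain it.
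\item If $a<a_*$, no estimator attains that rate. The minimax rate is $n^{-2a(\nu+s)/(2\nu+1+q)}$ up to a logarithmic factor.
\item If $1/2\le a\le1$ and $\nu+s\le2$, KBR with the best deterministic parameters has rate exactly $n^{-(\nu+s)\beta(a/(1+a))}$. It is minimax optimal if and only if $a/(1+a)\ge a_*$. This always holds for $a=1$, and when $p=q$ it holds only for $a=1$.
\end{enumerate}
\end{corollary}

\section{Related work}\label{sec:related}

We first compare with \cite[Section 6 of the arXiv version]{FSG}. For a root-$n$ consistent prior embedding and $1/2\le a\le1$, the exponents obtained there are at most $\frac49\cdot\frac a{2a+1}$ pointwise and $\frac12\cdot\frac a{2a+1}$ in $L^2$. The table lists these values next to ours for $p=q=1$, so that no capacity or overlap condition is used. In the first two rows, the earlier bound is pointwise and ours is in the stronger norm $\mathcal E_0$.

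\begin{center}
\begin{tabular}{llccc}
\toprule
Error & Ratio & Bound in \cite{FSG} & Rate of KBR & Minimax rate\\
\midrule
$s=0$, $\nu=2$ & $a=1$ & $n^{-4/27}$ & $n^{-1/3}$ & $n^{-1/3}$\\
 & $a=1/2$ & $n^{-1/9}$ & $n^{-2/9}$ & $n^{-1/3}$\\
$s=1/2$, $\nu=3/2$ & $a=1$ & $n^{-1/6}$ & $n^{-2/5}$ & $n^{-2/5}$\\
 & $a=1/2$ & $n^{-1/8}$ & $n^{-4/15}$ & $n^{-2/5}$\\
\bottomrule
\end{tabular}
\end{center}

The results of \cite{FSG} allow a general estimate of the prior embedding, whereas our theorems use a sample from the prior. Remark~\ref{rem:general} shows that our argument also improves the rates for an arbitrary root-$n$ consistent estimate.

Song, Zhu and Ren \cite{SZR} and Xu, Chen, Doucet and Gretton \cite{XCDG} set the negative weights to zero and use ordinary ridge regularization. The rates in \cite{XCDG} rest on uniform convergence of the weights, viewed as the density ratio estimator of \cite{KSS}. Our analysis keeps the signs and requires no such convergence. The rate in the first part of Corollary~\ref{cor} is the classical one for kernel regression \cite{CDV,BM} and conditional mean embeddings \cite{LMMG}. Accordingly, the first term in Theorem~\ref{thm:lower} is a standard regression lower bound, whose short proof we include for completeness.

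Several of our tools come from earlier work. The second order expansion of inverse operators is from Lin, Guo and Zhou \cite{LGZ}. Guo and Shi \cite{GS} used it for squared regularization with indefinite kernels. Mao, Shi and Guo \cite{MSG} extended that analysis to operators perturbed by a further sampling stage. Lemma~\ref{lem:res} applies the same expansion and normalization at non-real spectral parameters. In our problem the indefiniteness comes from estimated weights.

The recursion behind \eqref{eq:seq} is stochastic gradient descent for the least squares density ratio objective. Regularized recursions of this type are studied as estimators of the ratio in \cite{CVK}, and their martingale expansion is standard \cite{YP}. In semiparametric statistics it is well known that undersmoothed weights can estimate a single mean at the parametric rate \cite{HIR}. It is also known that using an observation in its own fit causes a bias \cite{NR}. Kernel weights for a single mean are analyzed in \cite{YS,HMZ} under regularity of the regression function. Here we need bounds for arbitrary Hilbert-valued integrands, with a bias term that does not grow with their dimension. The second term in Theorem~\ref{thm:lower} uses correlated perturbations as in \cite{RTLV}, together with moment matching for Poisson mixtures \cite{WY}. Moment matching was applied to treatment effects with discrete covariates in \cite{ZBHK}.

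Some questions remain open. Our bounds differ by a logarithmic factor when $a<a_*$, a range not considered in \cite{FSG}. The dependence on $1/\delta$ is polynomial, and the choice of $\lambda$ uses the regularity parameters. The lower bounds concern the worst case over bounded kernels, so a particular kernel may allow faster rates.

\section{Preliminary Results and Error Decomposition}\label{sec:prelim}

\subsection{Preliminary Results}

For a bounded function $h$ from $\mathcal X\times\mathcal Y$ to a Hilbert space $\mathcal K$, define
\[
\sigma(h)^2=P\|h\|^2,\qquad \tau(h)^2=\sup_{\|e\|=1}P\langle h,e\rangle^2 .
\]
The first quantity may exceed the second by a factor as large as the dimension of $\mathcal K$. We associate with $h$ the operator $J:L^2(P_X)\to\mathcal K$ given by $Jf=P(f(X)h(X,Y))$. Since $J^*e=\E_P[\langle h,e\rangle\mid X]$, we have
\begin{equation}\label{eq:J}
\|J\|\le\tau(h),\qquad \|J\|_{\HS}\le\sigma(h),\qquad Qh=Jw .
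\end{equation}

The filter in \eqref{eq:est} is a logarithmic derivative, and therefore
\begin{equation}\label{eq:filter}
\frac{t^{2m-1}}{t^{2m}+\lambda^{2m}}=\frac1{2m}\sum_{\omega^{2m}=-1}\frac1{t-\lambda\omega}.
\end{equation}
Each root satisfies $|\operatorname{Im}\omega|\ge\sin(\pi/2m)\ge1/m$. For real $t$ we have $|t-\lambda\omega|=|t\bar\omega-\lambda|$, so taking imaginary parts gives
\begin{equation}\label{eq:root}
|t-\lambda\omega|\ge\max\{|t|,\lambda\}/m .
\end{equation}
We complexify the Hilbert spaces when using \eqref{eq:filter}. The next lemma needs only that $\hat C$ is self-adjoint.

\begin{lemma}\label{lem:res}
Let $\omega^{2m}=-1$ and $\theta=\lambda^{-1/2}\|C_\lambda^{-1/2}(\hat C-C)\|$. Then
\[
\big\|C_\lambda^{1/2}(\hat C-\lambda\omega I)^{-1}C_\lambda^{1/2}\big\|\le4m^3(1+\theta)^2 .
\]
\end{lemma}

\begin{proof}
Put $E=\hat C-C$, $R=(C-\lambda\omega I)^{-1}$, $\hat R=(\hat C-\lambda\omega I)^{-1}$ and $W=C_\lambda R$. By \eqref{eq:root}, $\|\hat R\|\le m/\lambda$ and $\|W\|\le2m$. The resolvent identity, used twice, gives $\hat R=R-RER+RE\hat RER$. Hence
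\[
C_\lambda^{1/2}\hat RC_\lambda^{1/2}=W-WC_\lambda^{-1/2}EC_\lambda^{-1/2}W+WC_\lambda^{-1/2}E\hat REC_\lambda^{-1/2}W .
\]
The three terms have norms at most $2m$, $4m^2\theta$ and $4m^3\theta^2$.
\end{proof}

\subsection{Error Decomposition and Key Results}

Consider the two functions
\[
h_1(x,y)=C_\lambda^{-1/2}\psi(y)\otimes F(x),\qquad h_2(x,y)=C_\lambda^{-1/2}\psi(y)\otimes\psi(y),
\]
which take values in spaces of Hilbert--Schmidt operators. Let
\[
Z=\max_{i=1,2}\|\hat Qh_i-Qh_i\|_{\HS}=\max\big\{\|C_\lambda^{-1/2}(\hat D-D)\|_{\HS},\ \|C_\lambda^{-1/2}(\hat C-C)\|_{\HS}\big\}.
\]
The weights enter the error only through $Z$.

\begin{proposition}\label{prop:decomp}
Let Assumption~\ref{as:g} hold and $\nu+s\le2m$. For arbitrary real weights,
\[
\mathcal E_s\le B\lambda^{\nu+s}+8m^4B\,\lambda^{s-1/2}Z\,(1+\lambda^{-1/2}Z)^2 .
\]
In particular, if $\lambda\le1$ and $Z\le K\lambda^{\nu+1/2}$ with $K\ge1$, then $\mathcal E_s\le33m^4BK^3\lambda^{\nu+s}$.
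\end{proposition}

\begin{proof}
Conditioning on $Y$ gives $D=CG$. With $R$, $\hat R$ and $E$ as in the proof of Lemma~\ref{lem:res}, identity \eqref{eq:filter} yields
\[
\hat G-G=-\lambda^{2m}(C^{2m}+\lambda^{2m}I)^{-1}G+\frac1{2m}\sum_{\omega}(\hat R\hat D-RD).
\]
The first term contributes at most $B\sup_{t\ge0}t^{\nu+s}\lambda^{2m}/(t^{2m}+\lambda^{2m})\le B\lambda^{\nu+s}$ to $\mathcal E_s$. For each of the others,
\[
C^s(\hat R\hat D-RD)=\big(C^sC_\lambda^{-1/2}\big)\big(C_\lambda^{1/2}\hat RC_\lambda^{1/2}\big)\,C_\lambda^{-1/2}\big[(\hat D-D)-ERCG\big].
\]
The first factor has norm at most $\lambda^{s-1/2}$, and Lemma~\ref{lem:res} bounds the second. Since $\|RC\|\le m$ and $\|G\|\le B$, the last factor has Hilbert--Schmidt norm at most $(1+mB)Z\le2mBZ$.
\end{proof}

The following two estimates are the main technical results, and both are proved in the Appendix. In each of them, $\sigma(h)$ appears only with the parametric rate.

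\begin{proposition}[ridge weights]\label{prop:ridge}
Let Assumption~\ref{as:w} hold with $1/2\le a\le1$, and let $n^{-2/3}\le\eps\le1$. For every bounded $h$ and $n\ge n_0(\delta)$, with probability at least $1-\delta$,
\[
\|\hat Qh-Qh\|\le\frac{c_0B}{\delta}\Big[\frac{\sigma(h)}{\sqrt n}+\tau(h)\Big(\eps^a+\frac1{n\eps}\Big)\Big],
\]
where $c_0\ge1$ is an absolute constant.
\end{proposition}

\begin{proposition}[sequential weights]\label{prop:seq}
Let Assumption~\ref{as:w} hold with $0<a\le1/2$. For every bounded $h$ and $n\ge1$,
\[
\E\|\hat Qh-Qh\|^2\le33B^2\Big[\frac{\sigma(h)^2}{n}+n^{-2a}\Big(\tau(h)^2+\frac{\|h\|_\infty^2}{n}\Big)\Big].
\]
\end{proposition}

\section{Proof of Main Results}\label{sec:proofs}

For the upper bounds we need the sizes of $h_1$ and $h_2$. If $A$ is Hilbert--Schmidt, then $|\langle A,h_i\rangle_{\HS}|\le\|A^*C_\lambda^{-1/2}\psi(Y)\|$. The second moment of the right side under $P$ is $\Tr(A^*C_\lambda^{-1/2}C_PC_\lambda^{-1/2}A)$. Also $\|h_i\|_{\HS}\le\|C_\lambda^{-1/2}\psi(Y)\|$. Assumption~\ref{as:cap} therefore gives
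\begin{equation}\label{eq:sizes}
\sigma(h_i)^2\le B\lambda^{-p},\qquad \tau(h_i)^2\le B\lambda^{-q},\qquad \|h_i\|_\infty^2\le\lambda^{-1}.
\end{equation}
By \eqref{eq:beta}, the choice $\lambda=n^{-\beta(r)}$ satisfies
\begin{equation}\label{eq:balance}
n^{-1}\le\lambda\le1,\qquad n^{-1}\lambda^{-p}\le\lambda^{2\nu+1},\qquad n^{-2r}\lambda^{-q}\le\lambda^{2\nu+1}.
\end{equation}

For the lower bounds we need two lemmas, proved in the Appendix. The first turns the estimation of one mean under $Q$ into a problem of posterior estimation.

\begin{lemma}\label{lem:scalar}
Let $0<\lambda_0\le1$ and $t=\lambda_0^q$. Let $X=(X',z)$, where $z$ is a uniform sign independent of $X'$ under both $P_X$ and $\Pi$. Let $A$ be an event determined by $X'$ with $\Pi(A)\ge t/3$. Given $X$, let $\xi=0$ outside $A$, and on $A$ let $\xi$ be a random sign whose mean depends only on $X'$. Put
\[
Y=z\xi,\qquad F(X)=z,\qquad \psi(y)=\lambda_0^{(1-q)/2}y\in\mathbb R .
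\]
Then Assumption~\ref{as:cap} holds with constant $3$, and $g=G\psi$ with $G=\lambda_0^{-(1-q)/2}\,\E_Q[\xi\mid A]$. If $|G|\le2\lambda_0^\nu$, Assumption~\ref{as:g} holds with constant $2\cdot3^\nu$. Every estimator satisfies $\mathcal E_s\ge\frac12\lambda_0^s|\hat G-G|$.
\end{lemma}

\begin{lemma}\label{lem:moment}
For every integer $d\ge1$ there is a random pair $(\chi,\varsigma)\in[1,16d^2]\times\{-1,1\}$ such that
\[
\E\chi\le13,\qquad \E[\varsigma/\chi]\ge1/156,\qquad \E[\varsigma\chi^i]=0\quad(0\le i\le d).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:ridge}}

Put $r=a/(1+a)$. The chosen $\eps$ is at least $n^{-2/3}$ and satisfies $\eps^a=1/(n\eps)=n^{-r}$. Apply Proposition~\ref{prop:ridge} to $h_1$ and $h_2$, each with $\delta/2$. By \eqref{eq:sizes} and \eqref{eq:balance}, with probability at least $1-\delta$,
\[
Z\le6c_0B^{3/2}\delta^{-1}\lambda^{\nu+1/2}.
\]
Proposition~\ref{prop:decomp} completes the proof. \qed

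\begin{remark}\label{rem:general}
The ridge weights are the values at $X_1,\dots,X_n$ of $(\hat T+\eps I)^{-1}\Pi_n\varphi$, where $\hat T=\frac1n\sum_i\varphi(X_i)\otimes\varphi(X_i)$ and $\Pi_n\varphi=\frac1n\sum_i\varphi(U_i)$. Suppose that $\Pi_n\varphi$ is replaced by any estimate of $\Pi\varphi$ with error $O_P(n^{-1/2})$ in $\mathcal H_k$. Since $\|\hat T^{1/2}(\hat T+\eps I)^{-1}\|\le\eps^{-1/2}$, the weights change by $O_P((n\eps)^{-1/2})$ in the empirical $L^2$ norm. Hence $Z$ changes by $O_P((n\eps\lambda)^{-1/2})$. For $a=p=q=1$, take $\eps=n^{-1/3}$ and $\lambda=n^{-1/(3\nu+3)}$. Then $Z=O_P(\lambda^{\nu+1/2})$. This gives $\mathcal E_0=O_P(n^{-2/9})$ for $\nu=2$, and $\mathcal E_{1/2}=O_P(n^{-4/15})$ for $\nu=3/2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:seq}}

We may assume $a\le1/2$, since replacing a larger $a$ by $1/2$ preserves Assumption~\ref{as:w} and the value of $\beta(a)$. Proposition~\ref{prop:seq}, with \eqref{eq:sizes}, \eqref{eq:balance} and $1/(n\lambda)\le1\le\lambda^{-q}$, gives
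\[
\E Z^2\le198B^3\lambda^{2\nu+1}.
\]
Apply Markov's inequality, and then Proposition~\ref{prop:decomp} with $K=(198B^3/\delta)^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We prove the bound for each term of the maximum separately.

\paragraph{The first term.}
We use Assouad's method \cite{Tsy}. Put $\lambda_0=n^{-1/(2\nu+1+p)}$, $d=\lfloor\lambda_0^{-p}\rfloor$ and $\gamma=\lambda_0^{\nu+1/2}/4$. Let $Y=(z,j)$ be uniform on $\{-1,1\}\times\{1,\dots,d\}$, and let $\psi(z,j)=\sqrt{d\lambda_0}\,z\,e_j\in\mathbb R^d$. For $\theta\in\{-1,1\}^d$, let $X$ be a sign with $\E[X\mid Y]=\gamma z\theta_j$. Then $P_X$ is uniform. Take $\Pi=P_X$, $F(x)=x$ and $k(x,x')=\one\{x=x'\}$.

Here $L=I/2$ and $w=1$, so Assumption~\ref{as:w} holds. Also $C=C_P=\lambda_0I_d$, and Assumption~\ref{as:cap} follows from $\lambda_0+\lambda\ge\lambda_0^{1-p}\lambda^p$. Finally $G=\gamma\theta/\sqrt{d\lambda_0}$ has norm $\lambda_0^\nu/4$, so Assumption~\ref{as:g} holds.

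If two values of $\theta$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data is
\[
\frac nd\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}d\le\frac38,
\]
where we used $d\ge\lambda_0^{-p}/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\theta$, the expected number of coordinates with $\hat G_j\theta_j\le0$ is thus at least $d/4$. This number is then at least $d/8$ with probability at least $1/7$. On that event,
\[
\mathcal E_s\ge\lambda_0^s\gamma/\sqrt{8\lambda_0}\ge\lambda_0^{\nu+s}/12 .
\]

\paragraph{The second term.}
For $a\ge1/2$ it is smaller than the first, so let $a<1/2$. Put
\[
d=\lceil2\log n\rceil,\quad N=1024nd,\quad \lambda_0=N^{-\frac{2a}{2\nu+1+q}},\quad t=\lambda_0^q,\quad \vartheta=\tfrac12\lambda_0^{\nu+(1-q)/2}.
\]
Then $t\vartheta=N^{-a}/2$ and $N^{-a}/2\le\vartheta\le1/2$.

\emph{Step 1: two random families of problems.} For $1\le j\le N$, draw independent copies $(\chi_j,\varsigma_j)$ of the pair in Lemma~\ref{lem:moment} and independent uniform signs $\alpha_j$. In the family with sign $\pm$, set $\alpha_j'=\pm\varsigma_j\alpha_j$. Let $X=(j,z)$ with $j\in\{0,\dots,N\}$ and a uniform sign $z$, and let $A=\{j\ge1\}$. The laws of $j$ under $P_X$ and $\Pi$ are proportional to
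\[
\tilde p_0=\tilde\pi_0=1,\qquad \tilde p_j=\frac{\chi_j}N,\qquad \tilde\pi_j=\frac{t(\chi_j+\vartheta\alpha_j')}N\quad(j\ge1).
\]
Define $Y$, $F$ and $\psi$ as in Lemma~\ref{lem:scalar}, with $\E[\xi\mid X]=\alpha_j/\chi_j$ on $A$. Take
\[
k\big((j,z),(j',z')\big)=\tfrac13\big(\one\{j=j'\}+\one\{j\ge1\}\one\{j'\ge1\}+zz'\big).
\]
The kernels and $F$ are the same in all these problems.

\emph{Step 2: membership in $\mathcal P$ and separation.} Since $\vartheta\sqrt N\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
\begin{equation}\label{eq:good}
\frac1N\sum_j\chi_j\le14,\qquad \Big|\frac1N\sum_j\alpha_j\Big|\le\frac\vartheta{1000},\qquad \frac1N\sum_j\frac{\varsigma_j}{\chi_j}\ge\frac1{200}.
\end{equation}
Assume \eqref{eq:good}. Then $\frac1N\sum_j(\chi_j+\vartheta\alpha_j')\in[\frac12,15]$, so $\Pi(A)\ge t/3$. Moreover,
\[
\E_Q[\xi\mid A]=\frac{\sum_j\alpha_j\pm\vartheta\sum_j\varsigma_j/\chi_j}{\sum_j(\chi_j+\vartheta\alpha_j')},
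\]
and Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:sep}
\lambda_0^\nu/8000\le\pm G\le2\lambda_0^\nu .
\end{equation}
Hence Assumptions \ref{as:g} and \ref{as:cap} hold. The density ratio is $w=\rho(f_1+f_2)$, where $\rho=\sum_{j\ge0}\tilde p_j/\sum_{j\ge0}\tilde\pi_j\le15$ and
\[
f_1=\one\{j=0\}+t\one_A,\qquad f_2=t\vartheta(\alpha_j'/\chi_j)\one_A .
\]
In particular $w\le23$. By H\"older's inequality for the spectral measure of $L$, every $f\in\mathcal H_k$ can be written as $L^av$ with $\|v\|\le\|f\|_{L^2(P_X)}^{1-2a}\|f\|_k^{2a}$. For $f_1$ this bound is at most $2\sqrt3$. For $f_2$ we have $|f_2|\le t\vartheta$ and $\|f_2\|_k\le\sqrt{3N}\,t\vartheta$, so the bound is at most $(3N)^at\vartheta\le1$. Assumption~\ref{as:w} therefore holds with constant $70$.

\emph{Step 3: the families are indistinguishable.} Replace the two samples by independent Poisson samples, in which atom $j$ has expected counts $2n\tilde p_j$ and $2n\tilde\pi_j$. The signs $z$ and the counts at atom $0$ carry no information about the parameters. For each $j\ge1$, the remaining data are three independent Poisson counts with means
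\[
\mu(\chi_j+\alpha_j)/2,\qquad \mu(\chi_j-\alpha_j)/2,\qquad \mu t(\chi_j+\vartheta\alpha_j'),\qquad\text{where }\mu=\frac{2n}N=\frac1{512d}.
\]
They count the joint observations with $\xi=1$, those with $\xi=-1$, and the prior observations. Denote their joint law by $\Lambda(\chi_j,\alpha_j,\alpha_j')$. In the convolution algebra $\ell^1(\mathbb Z_{\ge0}^3)$,
\[
\Lambda(\chi,\alpha,\alpha')=\Lambda(1,\alpha,\alpha')*\exp\big(\mu(\chi-1)\Gamma\big),\qquad \Gamma=\tfrac12\delta_{e_1}+\tfrac12\delta_{e_2}+t\delta_{e_3}-(1+t)\delta_0 .
\]
Here $\|\mu(\chi-1)\Gamma\|_1\le64\mu d^2=d/8$. Expand the exponential and use the vanishing moments in Lemma~\ref{lem:moment}. For fixed signs $\alpha,\alpha'$ we obtain
\[
\big\|\E[\varsigma\,\Lambda(\chi,\alpha,\alpha')]\big\|_1\le\sum_{i>d}\frac{(d/8)^i}{i!}\le\sum_{i>d}(e/8)^i\le e^{-d}.
\]
The two mixture laws at one atom differ by $\E[\varsigma(\Lambda(\chi,\alpha,\alpha)-\Lambda(\chi,\alpha,-\alpha))]$, so their total variation distance is at most $e^{-d}$. The atoms are independent under each mixture. The distance between the full mixtures is thus at most $Ne^{-d}=o(1)$.

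\emph{Step 4: conclusion.} Each Poisson sample has expected size at least $2n$. Both therefore contain at least $n$ points with probability $1-o(1)$, uniformly in the parameters. On this event, apply the estimator to $n$ randomly selected points from each; given the parameters, these are i.i.d.\ samples from $P$ and $\Pi$. Otherwise set $\hat G=0$. By Step 3, in one of the two families the event $\pm\hat G\le0$ has probability at least $1/2-o(1)$. Discarding the failure of \eqref{eq:good} and the event of too few points costs $o(1)$. For large $n$, some problem in $\mathcal P$ thus has $|\hat G-G|\ge|G|$ with probability at least $1/3$. By \eqref{eq:sep} and Lemma~\ref{lem:scalar}, on this event $\mathcal E_s\ge\lambda_0^{\nu+s}/16000$. Since $N$ is of order $n\log n$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:ridgelower}}

If $a/(1+a)\ge a_*$, the claim follows from Theorem~\ref{thm:lower}. Otherwise $a<1$. Put
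\[
\eps_0=n^{-\frac1{1+a}},\qquad b=\eps_0^a=\frac1{n\eps_0},\qquad \lambda_0=b^{\frac2{2\nu+1+q}}=n^{-\beta(a/(1+a))},\qquad t=\lambda_0^q .
\]
Then $b\sqrt n\to\infty$ and $b/t=\lambda_0^{\nu+(1-q)/2}\le1$.

\emph{Step 1: the kernel and the prior.} Let $N=n^3$. Under $P_X$, let $X=(\iota,f,z,j)$ be uniform on $\{-1,1\}^3\times\{1,\dots,N\}$, and put $A=\{\iota=1\}$. The coordinates of $e(x)=(1,\iota,z,f)^\top$ are orthonormal in $L^2(P_X)$. With $K=\operatorname{diag}(1,1,1,\kappa)$, define
\[
k(x,x')=\tfrac16\big[e(x)^\top Ke(x')+d(x)\one\{x=x'\}\big],\qquad w=1-(1-t)\iota+b_0f .
\]
The remaining quantities depend on the given $\eps$:
\begin{itemize}
\item Case I, $\eps>\eps_0$: take $\kappa=\eps_0$, $d\equiv1$ and $b_0=b$.
\item Case II, $\eps\le\eps_0$: take $\kappa=1$, $d=1+\one\{\iota=-1,f=1\}$ and $b_0=0$.
\end{itemize}
In both cases $w$ is a density with $0\le w\le3$. It equals $t+b_0f$ on $A$, and $\Pi(A)=t/2$.

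Write $L=L_0+L_1$, where $L_1$ is multiplication by $d/(48N)$. Since $L\succeq I/(48N)$, we have $\|L^{-1}L_0\|=\|I-L^{-1}L_1\|\le3$. The functions $1,\iota,f$ are eigenfunctions of $L_0$ with eigenvalues $1/6,1/6,\kappa/6$. Their images under $L^{-1}$ thus have norms at most $18,18,18/\kappa$. Jensen's inequality for the spectral measure gives $\|L^{-a}w\|\le36+b_0(18/\kappa)^a\le54$. Hence Assumption~\ref{as:w} holds.

\emph{Step 2: the weights.} With probability $1-O(1/n)$, all $2n$ sample points in $\mathcal X$ are distinct. Put
\[
\eps'=6\eps+\frac1n,\qquad \eta(x)=\frac{6n\eps+1}{6n\eps+d(x)}\in[\tfrac12,1].
\]
Let $P_n$ and $\Pi_n$ be the empirical measures. For distinct points, \eqref{eq:ridge} reads
\[
(6n\eps+d(X_i))\,\hat w_i=n\,e(X_i)^\top K(\Pi_ne-\hat Qe).
\]
It follows that $\hat w_i=\eta(X_i)e(X_i)^\top\hat\theta$, where
\[
\big(P_n(\eta ee^\top)+\eps'K^{-1}\big)\hat\theta=\Pi_ne .
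\]
Let $\theta$ solve the same system with $P$ and $\Pi$. Its matrix is at least $\frac12(1+\eps')I$, and the coefficients of the two systems differ by $O_P(n^{-1/2})$. Hence $(1+\eps')\theta=O(1)$ and $(1+\eps')(\hat\theta-\theta)=O_P(n^{-1/2})$. With $W=(1+\eps')\,\eta\,e^\top\theta$, every fixed real function $h$ with $|h|\le1$ therefore satisfies
\begin{equation}\label{eq:W}
(1+\eps')\hat Qh=P(Wh)+O_P(n^{-1/2}),
\end{equation}
with absolute constants.

We claim that, for large $n$,
\begin{equation}\label{eq:claim}
W=t+b_1f\ \text{ on }A,\qquad\text{with }|b_1-b_0|\ge b/64 .
\end{equation}
In Case I the system is diagonal, and
\[
b_1=b\,\frac{1+\eps'}{1+\eps'/\eps_0}\le b\Big(\frac16+\eps_0\Big)\le\frac b2 .
\]
In Case II we have $\eps'\le1$ and $\eta=1-\zeta\one\{\iota=-1,f=1\}$, where $\zeta=1/(6n\eps+2)\in[b/8,1/2]$. The coefficient of $z$ in $e^\top\theta$ vanishes, so write $e^\top\theta=v_1\one_A+v_2\one_{A^c}+v_3f$. Testing the system against $\one_A$, $\one_{A^c}$ and $f$ gives
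\[
(1+\eps')v_1=t,\qquad (1+\eps')v_2=2-t+\tfrac\zeta2(v_2+v_3),\qquad (1+\eps')v_3=\tfrac\zeta4(v_2+v_3).
\]
Thus $v_2+v_3=(2-t)/(1+\eps'-3\zeta/4)\ge1/2$, and $b_1=(1+\eps')v_3\ge\zeta/8\ge b/64$. This proves \eqref{eq:claim}.

\emph{Step 3: two likelihoods.} Apply Lemma~\ref{lem:scalar} twice, with the following conditional means on $A$:
\[
\E[\xi^{(1)}\mid X]=b/t,\qquad \E[\xi^{(2)}\mid X]=(f-b_0/t)/2 .
\]
The targets are $G^{(1)}=\lambda_0^\nu$ and $G^{(2)}=0$, so both problems belong to $\mathcal P$. Generate their data from the same $X_i$ and $U_i$. They then have the same weights and the same scalar $\hat C=\lambda_0^{1-q}\hat Q\one_A$, while $\hat D^{(i)}=\lambda_0^{(1-q)/2}\hat Q\xi^{(i)}$. By \eqref{eq:claim},
\[
P(W\xi^{(1)})=b/2,\qquad |P(W\xi^{(2)})|=|b_1-b_0|/4\ge b/256 .
\]
Since $b\sqrt n\to\infty$, \eqref{eq:W} gives $|\hat G^{(1)}|\le200|\hat G^{(2)}|$ with probability tending to one, uniformly in $\eps$, $\lambda$ and $m$. On this event, either $|\hat G^{(1)}-G^{(1)}|\ge\lambda_0^\nu/2$ or $|\hat G^{(2)}-G^{(2)}|\ge\lambda_0^\nu/400$. For large $n$, one of these alternatives has probability at least $1/3$. In the corresponding problem it implies $\mathcal E_s\ge\lambda_0^{\nu+s}/800$. \qed

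\section{Appendix}

In the first two proofs we abbreviate $\sigma=\sigma(h)$ and $\tau=\tau(h)$, and $J$ is the operator in \eqref{eq:J}.

\subsection{Proof of Proposition \ref{prop:ridge}}

\emph{Step 1: an exact decomposition.} Let $\hat T=P_n(\varphi\otimes\varphi)$ and $\hat u=(\hat T+\eps I)^{-1}\Pi_n\varphi$. Evaluating $(\hat T+\eps I)\hat u=\Pi_n\varphi$ at the sample points shows that $\hat w_i=\hat u(X_i)$. Let $u_\eps=T_\eps^{-1}S^*w$. For $1/2\le a\le1$, spectral calculus gives
\begin{equation}\label{eq:ueps}
\|u_\eps\|_\infty\le\|u_\eps\|_k\le B,\qquad \|Su_\eps-w\|_{L^2(P_X)}\le B\eps^a .
\end{equation}
Put $V=JST_\eps^{-1}$, $h_\eps(x)=V\varphi(x)$ and $h^\perp=h-h_\eps$. In $L^2(P_X)$ we have $\langle h_\eps,e\rangle=L(L+\eps I)^{-1}J^*e$. Hence $\sigma(h_\eps)\le\sigma$, $\sigma(h^\perp)\le2\sigma$ and $\tau(h^\perp)\le2\tau$.

Every $u\in\mathcal H_k$ satisfies $P(uh^\perp)=JSu-VTu=\eps Vu$. Consequently
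\[
P_n(\hat uh_\eps)=V\hat T\hat u=\Pi_nh_\eps-\eps V\hat u=\Pi_nh_\eps-P(\hat uh^\perp).
\]
Also $\Pi h_\eps=JSu_\eps$. Therefore
\begin{equation}\label{eq:four}
\hat Qh-Qh=J(Su_\eps-w)+(\Pi_n-\Pi)h_\eps+(P_n-P)(u_\eps h^\perp)+(P_n-P)\big((\hat u-u_\eps)h^\perp\big).
\end{equation}
By \eqref{eq:J} and \eqref{eq:ueps}, the first term has norm at most $B\tau\eps^a$. The next two have second moments at most $B\sigma^2/n$ and $4B^2\sigma^2/n$.

\emph{Step 2: the quadratic term.} Let $\tilde\varphi=T_\eps^{-1/2}\varphi$, so that $\|\tilde\varphi\|_\infty^2\le1/\eps$ and $\tau(\tilde\varphi)\le1$. For a bounded Hilbert-valued $f$, put $\Xi_f=(P_n-P)(f\otimes\tilde\varphi)$, and let $\Delta=\Xi_{\tilde\varphi}$. Let $\zeta_i$ be the centered version of $\tilde\varphi(U_i)-u_\eps(X_i)\tilde\varphi(X_i)$, and let $\bar\zeta=\frac1n\sum_i\zeta_i$. Then
\[
\|\zeta_i\|\le4B\eps^{-1/2},\qquad \E\,\zeta_i\otimes\zeta_i\preceq2B^2I .
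\]
The equations for $\hat u$ and $u_\eps$ give $(I+\Delta)T_\eps^{1/2}(\hat u-u_\eps)=\bar\zeta$. The last term of \eqref{eq:four} thus equals
\begin{equation}\label{eq:last}
\Xi_{h^\perp}\bar\zeta-\Xi_{h^\perp}(I+\Delta)^{-1}\Delta\bar\zeta .
\end{equation}

We claim that
\begin{equation}\label{eq:vstat}
\big(\E\|\Xi_f\bar\zeta\|^2\big)^{1/2}\le\frac{6B\sigma(f)}{n\sqrt\eps}+\frac{4B\tau(f)}{n\eps}.
\end{equation}
Write $\Xi_f=\frac1n\sum_iA_i$ with centered summands, so that $\E\|A_i\|_{\HS}^2\le\sigma(f)^2/\eps$. Then
\[
\Xi_f\bar\zeta=\frac1{n^2}\sum_{i<j}(A_i\zeta_j+A_j\zeta_i)+\frac1{n^2}\sum_i(A_i\zeta_i-\E A_i\zeta_i)+\frac1n\E A_1\zeta_1 .
\]
The terms of the first sum are orthogonal in mean square, and $\E\|A_1\zeta_2\|^2\le2B^2\sigma(f)^2/\eps$. The first part therefore has second moment at most $4B^2\sigma(f)^2/(n^2\eps)$. The second has second moment at most $16B^2\sigma(f)^2/(n^3\eps^2)$, and $n\eps\ge1$. Finally, $\E A_1\zeta_1=\E[\langle\tilde\varphi(X_1),\zeta_1\rangle f(X_1,Y_1)]$ has norm at most $4B\tau(f)/\eps$. This proves \eqref{eq:vstat}.

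Taking $f=h^\perp$ and $f=\tilde\varphi$ in \eqref{eq:vstat}, we obtain
\[
\big(\E\|\Xi_{h^\perp}\bar\zeta\|^2\big)^{1/2}\le\frac{12B\sigma}{\sqrt n}+\frac{8B\tau}{n\eps},\qquad \big(\E\|\Delta\bar\zeta\|^2\big)^{1/2}\le\frac{10B}{n\eps}.
\]
We also have $\E\|\Xi_{h^\perp}\|_{\HS}^2\le4\sigma^2/(n\eps)$.

\emph{Step 3: conclusion.} We use the Bernstein inequality with intrinsic dimension (\cite[Theorem 7.3.1]{Tro}; see \cite{Min} for the extension to Hilbert spaces). It states that if $Z_i$ are i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|Z_i\|\le M$ and $\E Z_i^2\preceq\Sigma$, then for $t\ge\sqrt{\|\Sigma\|/n}+M/(3n)$,
\[
\Pr\Big\{\Big\|\frac1n\sum_iZ_i\Big\|>t\Big\}\le14\,\frac{\Tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{nt^2/2}{\|\Sigma\|+Mt/3}\Big).
\]
For $\Delta$ we may take $M=1/\eps$ and $\Sigma=\eps^{-1}(TT_\eps^{-1}+e\otimes e)$ with any unit vector $e$. Then $1/\eps\le\|\Sigma\|\le2/\eps$ and $\Tr\Sigma/\|\Sigma\|\le2n$. Since $n\eps\ge n^{1/3}$, for $n\ge n_0(\delta)$ we get
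\[
\Pr\{\|\Delta\|>1/2\}\le28n\exp(-n^{1/3}/18)\le\delta/6 .
\]
Apply Markov's inequality at level $\delta/6$ to the two second moment bounds of Step 1 and the three of Step 2. With probability at least $1-\delta$, all these bounds hold and $\|(I+\Delta)^{-1}\|\le2$. The second term of \eqref{eq:last} is then at most
\[
240B\delta^{-1}\sigma(n\eps)^{-3/2}\le240B\delta^{-1}\sigma n^{-1/2}.
\]
Adding the remaining terms of \eqref{eq:four} and \eqref{eq:last} proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:seq}}

\emph{Step 1: the recursion.} Define $u_i\in\mathcal H_k$ by
\[
u_0=0,\qquad u_i=u_{i-1}+\tfrac12\big[\varphi(U_i)-u_{i-1}(X_i)\varphi(X_i)\big].
\]
By induction, the weights \eqref{eq:seq} are $\hat w_i=u_{i-1}(X_i)$. Given the observations with index less than $i$, the bracket has mean $S^*w-Tu_{i-1}$. Let $\zeta_i$ be the bracket minus this mean, so that the $\zeta_i$ are martingale differences. With $A=I-T/2$, $\bar u_i=\E u_i$ and $r_i=w-S\bar u_i$, we have
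\begin{equation}\label{eq:mart}
u_i-\bar u_i=\frac12\sum_{j=1}^iA^{i-j}\zeta_j,\qquad r_i=(I-L/2)^iw .
\end{equation}
Since $a\le1/2$, Assumption~\ref{as:w} gives
\begin{equation}\label{eq:resid}
\sum_{i=0}^{n-1}\|r_i\|_{L^2(P_X)}^2\le B^2\sup_{0<t\le1}t^{2a}\min\{n,2/t\}\le2B^2n^{1-2a}.
\end{equation}

Put $\mu_i(x)=\E\,u_i(x)^2$ and $d_i(x)=(\mu_i(x)-5B^2)_+$. The variables $U_j$ and $X_j$ are independent of each other and of $u_{j-1}$. For every bounded linear map $V$ from $\mathcal H_k$ to a Hilbert space, it follows that
\begin{equation}\label{eq:noise}
\E\|V\zeta_j\|^2\le\int\|V\varphi\|^2(w+\mu_{j-1})\,dP_X\le\int\|V\varphi\|^2(6B^2+d_{j-1})\,dP_X .
\end{equation}

\emph{Step 2: pointwise second moments.} The functions $\mu_i$ need not be uniformly bounded when $a<1/2$. We show that their excess over a constant has a small integral:
\begin{equation}\label{eq:excess}
\mathcal D:=\sum_{i=0}^{n-1}\int d_i\,dP_X\le8B^2n^{1-2a}.
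\end{equation}
Define the symmetric nonnegative functions $\kappa_i(x,x')=\frac14\langle A^i\varphi(x),\varphi(x')\rangle^2$. Since $\sum_{i\ge0}A^{2i}T\preceq2I$, for every $x$ we have
\begin{equation}\label{eq:half}
\sum_{i\ge0}\int\kappa_i(x,x')\,dP_X(x')=\frac14\sum_{i\ge0}\langle\varphi(x),A^{2i}T\varphi(x)\rangle\le\frac12 .
\end{equation}
For $P_X$-almost every $x$ we have $\bar u_i(x)^2\le2B^2+2r_i(x)^2$. Combining this with \eqref{eq:mart}, \eqref{eq:noise} and \eqref{eq:half} gives
\[
\mu_i(x)\le2B^2+2r_i(x)^2+3B^2+\sum_{j=1}^i\int\kappa_{i-j}(x,x')\,d_{j-1}(x')\,dP_X(x').
\]
The constants add up to $5B^2$, so $d_i(x)$ is at most the sum of the other two terms. Integrate over $x$ and sum over $i<n$. By \eqref{eq:resid}, the symmetry of $\kappa_i$ and \eqref{eq:half},
\[
\mathcal D\le4B^2n^{1-2a}+\mathcal D/2 .
\]
Each $u_i$ is bounded, so $\mathcal D$ is finite. This proves \eqref{eq:excess}.

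\emph{Step 3: the weighted average.} Write $\hat Qh-Qh=\mathcal T_1+\mathcal T_2-\mathcal T_3$, where
\[
\mathcal T_1=\frac1n\sum_{i=1}^n\big[u_{i-1}(X_i)h(X_i,Y_i)-JSu_{i-1}\big],\quad
\mathcal T_2=\frac1n\sum_{i=0}^{n-1}JS(u_i-\bar u_i),\quad
\mathcal T_3=\frac1n\sum_{i=0}^{n-1}Jr_i .
\]
The summands of $\mathcal T_1$ are martingale differences. By \eqref{eq:excess},
\[
\E\|\mathcal T_1\|^2\le\frac1{n^2}\sum_{i=0}^{n-1}P\big(\mu_i\|h\|^2\big)\le\frac{5B^2\sigma^2}n+8B^2\|h\|_\infty^2n^{-1-2a}.
\]
By \eqref{eq:mart}, $\mathcal T_2=\frac1n\sum_{j=1}^{n-1}V_j\zeta_j$, where
\[
V_j=JS\phi_j(T),\qquad \phi_j(t)=\frac12\sum_{i=0}^{n-1-j}(1-t/2)^i\le\min\{n/2,1/t\}.
\]
Using \eqref{eq:J}, we obtain
\[
\int\|V_j\varphi\|^2dP_X=\|JL\phi_j(L)\|_{\HS}^2\le\sigma^2,\qquad
\|V_j\varphi(x)\|^2\le\tau^2\sup_{0<t\le1}t\,\phi_j(t)^2\le\frac{n\tau^2}2 .
\]
In \eqref{eq:noise}, use the first bound for the constant $6B^2$ and the second for $d_{j-1}$. With \eqref{eq:excess} this yields
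\[
\E\|\mathcal T_2\|^2\le\frac{6B^2\sigma^2}n+4B^2\tau^2n^{-2a}.
\]
Finally, \eqref{eq:resid} and the Cauchy--Schwarz inequality give $\|\mathcal T_3\|^2\le2B^2\tau^2n^{-2a}$. Adding the three bounds and multiplying by $3$ proves the proposition. \qed

\subsection{Proof of Lemma \ref{lem:scalar}}

Since $Y^2=\one_A$, we have $C=\lambda_0^{1-q}\Pi(A)\ge\lambda_0/3$ and $C_P\le\lambda_0^{1-q}$. Thus, for $0<\lambda\le1$,
\[
\frac{C_P}{C+\lambda}\le\frac{3\lambda_0^{1-q}}{\lambda_0+\lambda}\le3\lambda^{-q}\le3\lambda^{-p}.
\]
Under $Q$, the sign $z$ is uniform and independent of $(X',\xi)$, so $g(0)=0$. Given $A$, the variable $Y=z\xi$ is independent of $\xi$, and $z=Y\xi$. Hence $g(y)=y\,\E_Q[\xi\mid A]$, which gives the formula for $G$. The last two assertions follow from $H=C^{-\nu}G$, $C\ge\lambda_0/3$ and $3^{-s}\ge1/2$. \qed

\subsection{Proof of Lemma \ref{lem:moment}}

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
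\[
\Omega(x)=(x-1)(x-2)(x-3)\,\Theta(x),\qquad \Theta(x)=\mathsf T_d\Big(1-\frac x{8d^2}\Big).
\]
For $x=16d^2\sin^2(\theta/2)$ with $0\le\theta\le\pi$, we have $\Theta(x)=\cos d\theta$. The zeros $x_i$ of $\Theta$ correspond to $\theta_i=(2i+1)\pi/(2d)$ for $0\le i<d$. Since $\sin(\theta/2)\ge\theta/\pi$, they satisfy $4(2i+1)^2\le x_i\le16d^2$. Thus $\Omega$ has $d+3$ simple zeros. Give each zero $x$ the weight $c_x=1/\Omega'(x)$. Expanding the identity $1/\Omega(y)=\sum_xc_x/(y-x)$ at infinity, and evaluating it at $y=0$, gives
\[
\sum_xc_xx^i=0\quad(0\le i\le d+1),\qquad \sum_x\frac{c_x}x=-\frac1{\Omega(0)}=\frac16 .
\]

At a zero of $\Theta$ we have $|\Theta'(x_i)|=1/(8d\sin\theta_i)\ge1/(4\sqrt{x_i})$, and the cubic factor is at least $3x_i^3/32$. Hence
\[
\sum_i|c_{x_i}|x_i\le\frac{128}3\sum_ix_i^{-3/2}\le\frac{16}3\sum_{i\ge0}(2i+1)^{-3}\le6 .
\]
For $x\in\{1,2,3\}$ we have $d\theta\le\pi\sqrt3/4$, so $1/5\le\Theta(x)\le1$. These three zeros contribute at most $20$ to $\sum_x|c_x|x$ and at least $2$ to $\sum_x|c_x|$. Therefore
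\[
2\le\sum_x|c_x|\le\sum_x|c_x|x\le26 .
\]
Let $\chi$ take the value $x$ with probability proportional to $|c_x|$, and let $\varsigma=\operatorname{sign}c_\chi$. This pair has the three stated properties. \qed

\end{document}
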